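# Optimal Sampling Points for Band-Limited Functions of Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with spectrum in a convex body is to be reconstructed on a large domain from finitely many samples, whose number exceeds the Nyquist number by a fixed factor $\rho>1$. We determine, in every dimension, the exact exponential rate of the smallest possible error and the limit distribution of the optimal sampling points. Both are given by one obstacle problem for the complex Monge–Ampère operator, and neither depends on the $L^p$ norm that measures the error. The distribution is never uniform. It tends to the uniform one as $\rho\to1$ and to the pluripotential equilibrium measure as $\rho\to\infty$. The proof also gives the exact exponential rate of the eigenvalues of multivariate space and frequency limiting operators beyond the Nyquist number.

**Keywords:** sampling points, optimal distribution, Paley–Wiener spaces, oversampling, the Karhunen–Loève transform, Monge–Ampère measures

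## 1. Introduction

Shannon's theorem recovers a band-limited function from its values on an infinite grid, and Landau [13] showed that no stable scheme can use a lower density. In practice one has finitely many samples and wants the function on a bounded domain. Taking more samples than the Nyquist density requires then makes the error exponentially small; see, for instance, [17]. Two questions arise. What is the best possible exponent? Where should the samples be taken?

Wang and Zhang [22] posed the problem of placing a fixed number of sampling points in a reproducing kernel Hilbert space. They related it to the approximation of the Karhunen–Loève subspace by a span of kernel functions. They computed points for the sinc kernel in one and two variables, with $4/3$ and $25/16$ times the Nyquist number of samples. These points performed better on average than equally spaced ones, but the law that they follow was left open.

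Much is known when the domain and the band are both intervals. Melkman [15] showed that the zeros of a prolate spheroidal wave function are optimal for the worst-case $L^2$ error, and the corresponding eigenvalues are known asymptotically [21, 4]. These results use oscillation properties and a commuting differential operator, which are not available for general domains. In several variables there are estimates for the number of eigenvalues in the transition region [10, 14]. As far as we know, neither the exponent for general domains nor the distribution of the optimal points has been found. We determine both.

The closest distribution results concern other criteria. Berman, Boucksom and Witt Nyström [2] proved that Fekete points, and nodes with subexponential Lebesgue constants, follow an equilibrium measure. See [9] for stable polynomial sampling on convex bodies and [5, 11] for points maximizing a kernel determinant. These arguments need a large determinant or a stable reconstruction. A small error provides neither, since points may nearly coalesce and act as derivative data. In the absence of a spectral gap, a small error does not even force the kernel space to be close to the Karhunen–Loève subspace, as discussed in [19].

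We formulate the problem and state the main theorem in Section 2. Section 3 finds the asymptotics of the Karhunen–Loève transform by reduction to the theorem on Bergman measures in [2]. Exponentially small eigenvalues of Toeplitz operators on compact manifolds were related to plurisubharmonic envelopes earlier by Finski [6]. Section 4 proves that optimal points must follow the density of the leading eigenfunctions. Its main steps are a determinant inequality that needs no stability assumption and a proof that the eigenvalues do not cluster. Section 5 compares optimal points with equally spaced ones. The appendix establishes the properties of the obstacle problem.

## 2. Formulation

Let $B\subset\mathbb R^d$ be a convex body. After a modulation we may assume that $0$ is an interior point of $B$. The *spectrum* of a function is the support of its Fourier transform. For $R>0$, let $\mathcal H_R$ be the Paley–Wiener space of functions in $L^2(\mathbb R^d)$ with spectrum in $RB$. Its reproducing kernel is

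$$K(x,y)=(2\pi)^{-d}\int_{RB}e^{i(y-x)\cdot\xi}\,d\xi ,$$

which is a sinc kernel when $B$ is a cube centered at $0$.

The reconstruction domain $\Omega\subset\mathbb R^d$ is either a finite union of $d$-dimensional simplices or the closure of a nonempty bounded open set with $C^2$ boundary. It need not be convex or connected. We fix $\Omega$ and let $R\to\infty$. By dilation, this is the same as fixing the band $B$ and reconstructing on $R\Omega$.

We write $\|f\|$, $\|f\|_E$ and $\|f\|_\infty$ for the norms in $L^2(\mathbb R^d)$, $L^2(E)$ and $L^\infty(\mathbb R^d)$. Positive constants $C,c$ may change from line to line but do not depend on $R$ or on the sampling points. The parameter $R$ is always assumed to be large.

Sampling is allowed in a fixed set $X$ with $\Omega\subseteq X\subset\{|x|<A\}$. For a set $\mathcal X\subset X$ of $n$ distinct points, put

$$Z_{\mathcal X}:=\{f\in\mathcal H_R:\ \|f\|\le1,\ f|_{\mathcal X}=0\},\qquad \phi_{\mathcal X}(x):=\sup_{f\in Z_{\mathcal X}}|f(x)|.$$

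Thus $\phi_{\mathcal X}(x)$ is the distance from $K(x,\cdot)$ to $\operatorname{span}\{K(y,\cdot):y\in\mathcal X\}$. Fix $p\in[1,\infty]$ and a probability measure $\mu$ on $\Omega$ that dominates a positive multiple of Lebesgue measure there. Let $\mathcal E$ be either of the criteria

$$\mathcal E(\mathcal X):=\sup_{f\in Z_{\mathcal X}}\|f\|_{L^p_\mu}\qquad\text{or}\qquad \mathcal E(\mathcal X):=\|\phi_{\mathcal X}\|_{L^p_\mu}. \tag{2.1}$$

The first is the worst-case error of the best reconstruction method [16], [22, Lemma 2.1]. The second, with $p=2$, is equivalent to the trace criterion of [22, Section 3]. Let $\mathcal E_n^*$ be the infimum of $\mathcal E$ over all $n$-point subsets of $X$. We study the regime

$$n\sim\rho\,\frac{|B|\,|\Omega|}{(2\pi)^d}\,R^d,\qquad R\to\infty, \tag{2.2}$$

with a fixed oversampling ratio $\rho>1$.

The answer is expressed through plurisubharmonic (psh) functions. With $dd^c=2i\partial\bar\partial$, we normalize the Monge–Ampère measure of a locally bounded psh function by

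$$\operatorname{MA}(u):=\frac{(dd^cu)^d}{d!\,(2\pi)^d}.$$

We use the following standard facts [1, 8, 12].

**(P1)** For $E=\Omega$ or $E=B$, the Siciak extremal function $V_E$ is continuous and psh on $\mathbb C^d$. It vanishes exactly on $E$, is maximal off $E$, and equals $\log(1+|z|)+O(1)$. Consequently, if $M,r>0$ and $u$ is psh with $u\le0$ on $E$ and $u\le M$ on $\{V_E\le r\}$, then $u\le(M/r)V_E$ on $\{V_E\le r\}$. The probability measure $\nu_\Omega:=d!\operatorname{MA}(V_\Omega)$ is the *equilibrium measure* of $\Omega$.

**(P2)** If $u\le v$ are locally bounded and psh on an open set, then $\operatorname{MA}(u)\le\operatorname{MA}(v)$ on $\{u=v\}$.

**(P3)** The operator $\operatorname{MA}$ is weakly continuous under locally uniform convergence.

Put $h(z):=\max_{\xi\in B}(-\xi\cdot\operatorname{Im}z)$. A bounded function $f$ with spectrum in $RB$ is entire and satisfies $|f(z)|\le\|f\|_\infty e^{Rh(z)}$. For $t\ge0$ define

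$$u_t:=\sup\{u\text{ psh on }\mathbb C^d:\ u\le h+t\text{ on }\mathbb C^d,\ u\le0\text{ on }\Omega\},\qquad \nu_t:=\operatorname{MA}(u_t)|_\Omega. \tag{2.3}$$

The following lemma is proved in the appendix.

**Lemma 2.1.** *The function $u_t$ is psh and vanishes on $\Omega$. Moreover:*

*(a) We have $\nu_0=(2\pi)^{-d}|B|\,dx|_\Omega$ and $\nu_t\le\nu_{t'}$ for $t\le t'$. The mass $\nu_t(\Omega)$ is continuous and strictly increasing on $[0,\infty)$.*

*(b) For each $t>0$ there are positive constants with $c_t\nu_\Omega\le\nu_t\le C_t\nu_\Omega$. As $t\to\infty$, both can be taken asymptotic to $(t/\log t)^d/d!$.*

Hence for each $\rho>1$ there is exactly one $t=t(\rho)>0$ such that

$$\nu_t(\Omega)=\rho\,\frac{|B|\,|\Omega|}{(2\pi)^d}. \tag{2.4}$$

**Theorem 2.2.** *Assume (2.2), and let $t$ be given by (2.4). For each of the criteria (2.1), the following hold along any sequence $R\to\infty$.*

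*(i) The minimal error satisfies*

$$\lim\frac1R\log\mathcal E_n^*=-t.$$

*(ii) Let $\mathcal X_R\subset X$ be $n$-point sets with $\log\big(\mathcal E(\mathcal X_R)/\mathcal E_n^*\big)=o(R/\log^2R)$. Then*

$$\frac1n\sum_{x\in\mathcal X_R}\delta_x\longrightarrow\frac{\nu_t}{\nu_t(\Omega)}\qquad\text{weakly}.$$

Part (ii) covers all exact minimizers, and all sets whose error is within a power of $n$ of the minimum. No separation of the points is assumed. Two examples show what the answer looks like.

**Example 2.3.** Let $d=1$ and $B=\Omega=[-1,1]$. In terms of a parameter $b>1$,

$$\rho=\int_0^1\sqrt{\frac{b^2-x^2}{1-x^2}}\,dx,\qquad t=\int_1^b\sqrt{\frac{b^2-x^2}{x^2-1}}\,dx,\qquad d\nu_t=\frac1\pi\sqrt{\frac{b^2-x^2}{1-x^2}}\,dx.$$

This is verified in the appendix. Here the exponent is the known one for prolate eigenvalues [4].

**Example 2.4.** Let $B=\Omega=[-1,1]^d$, and write $\nu^{(1)}_t$ for the measures of Example 2.3. Then

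$$\nu_t=\int_{t_1+\dots+t_d\le t}d\nu^{(1)}_{t_1}\otimes\dots\otimes d\nu^{(1)}_{t_d}. \tag{2.5}$$

The integral is a Stieltjes integral in the variables $t_j\ge0$, each with the atom $\nu_0^{(1)}$ at $0$. We derive this in Section 5.

## 3. The Karhunen–Loève transform beyond the Nyquist number

Let $s_1\ge s_2\ge\dots>0$ be the singular values of the restriction map $\mathcal H_R\to L^2(\Omega)$. Their squares are the eigenvalues of the Karhunen–Loève operator of [22] for Lebesgue measure, which here is the space and frequency limiting operator. We take the eigenfunctions $e_j\in\mathcal H_R$ to be orthonormal in $L^2(\Omega)$. They form an orthogonal basis of $\mathcal H_R$, and $\|e_j\|=1/s_j$. Put

$$U_R(\tau):=\operatorname{span}\{e_j:s_j\ge e^{-\tau}\},\qquad N_R(\tau):=\dim U_R(\tau).$$

By the min-max principle, $N_R(\tau)$ is the largest dimension of a subspace of $\mathcal H_R$ on which $\|f\|\le e^\tau\|f\|_\Omega$. We need three elementary tools to find its asymptotics.

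**Lemma 3.1.** *Let $f$ be bounded, with spectrum in $\{|\xi|\le C_1R\}$. On a fixed bounded set, its Taylor polynomial of any degree $k\ge CR$ differs from $f$ by at most $e^{-k}\|f\|_\infty$. If $E$ is $\Omega$, $B$, or a ball of fixed radius, then*

$$\max_E|f|\le R^C\Big(\int_E|f|\,dx+e^{-R^2}\|f\|_\infty\Big). \tag{3.1}$$

*Proof.* By Bernstein's inequality, the remainder is at most $\|f\|_\infty(C_1R|x|)^{k+1}/(k+1)!$. This gives the first assertion.

On a convex body $E$, a polynomial $g$ of degree at most $k$ satisfies

$$\max_E|\nabla g|\le Ck^2\max_E|g|,\qquad \max_E|g|\le Ck^{2d}\int_E|g|\,dx. \tag{3.2}$$

The first is Markov's inequality [23]. The second follows because $|g|$ is at least half its maximum on the part of $E$ within distance $ck^{-2}$ of a maximum point. It extends to $\Omega$, which is a union of finitely many simplices or of balls of one radius. Taking $k=\lceil R^2\rceil$ gives (3.1). ∎

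**Lemma 3.2.** *Let $E\subset\mathbb R^d$ be compact, $\eta>0$ and $l\in\mathbb N$. There is a function $0\le w\le1$ with spectrum in $\{|\xi|\le C_dl/\eta\}$ such that $w\ge1-e^{-l}$ on $E$ and*

$$w(x)\le\Big(\frac{\eta}{e\operatorname{dist}(x,E)}\Big)^l\qquad\text{whenever }\operatorname{dist}(x,E)\ge\eta.$$

*Proof.* Write $\operatorname{sinc}s=(\sin s)/s$. A random vector with density proportional to $\prod_j\operatorname{sinc}^{2l}x_j$ has length at least $r$ with probability at most $(C/r)^l$, where $C$ depends only on $d$. Multiply it by $\eta/(2eC)$ to obtain a vector $Y$ with $\mathbb P(|Y|\ge r)\le(\eta/(2er))^l$. Then $w(x):=\mathbb P(\operatorname{dist}(x-Y,E)\le\eta/2)$ has the stated properties. ∎

The third tool is a psh counterpart of this window. Fix $c$ with $[-c,c]^d\subset B$. For $M\ge1$ let

$$\psi_M(z):=\max_{a\in\mathbb R^d,\ |a|\le A}\ M\sum_{j=1}^d\log\Big|\operatorname{sinc}\frac{c(z_j-a_j)}M\Big|.$$

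This function is psh. We have $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, and $\operatorname{sinc}\ge1$ on the imaginary axis. Therefore

$$\psi_M\le h,\qquad \psi_M\le h-M\log(1+|z|)+M\log M+CM,\qquad \psi_M(z)\ge0\ \text{ if }|\operatorname{Re}z|\le A. \tag{3.3}$$

We next state the result that we need from [2]. Let $\Delta$ be a convex polytope with $0$ in its interior, and let $L\in\mathbb N$ be such that $L\Delta$ has integer vertices. Define $h_\Delta$ like $h$, with $\Delta$ in place of $B$, and put

$$\mathbb T:=\mathbb R^d/2\pi L\mathbb Z^d,\qquad \mathcal T_k:=\operatorname{span}\{e^{i\xi\cdot x}:\xi\in k\Delta\cap L^{-1}\mathbb Z^d\}.$$

Let $E\subset\mathbb T$ be compact with nonempty interior, and let $\theta$ be a continuous real function on $E$. Set

$$[g]_k^2:=\int_E|g|^2e^{-2k\theta}dx,\qquad \Gamma_k(x):=\max_{0\ne g\in\mathcal T_k}\frac{|g(x)|^2}{[g]_k^2}.$$

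Call a psh function $u$ on $\mathbb C^d$ a *competitor* if it is $2\pi L\mathbb Z^d$-periodic, $u\le h_\Delta+O(1)$, and $u\le\theta$ on $E$. Let $v$ be the upper semicontinuous regularization of the supremum of all competitors. If $\max_E\Gamma_ke^{-2k\theta}\le e^{o(k)}$, then

$$k^{-d}\,\Gamma_ke^{-2k\theta}\,dx|_E\longrightarrow\operatorname{MA}(v)\qquad\text{weakly on }\mathbb T. \tag{3.4}$$

This is [2, Theorem B], in the coordinates $e^{iz_j/L}$, for the big and globally generated line bundle that $L\Delta$ defines on a smooth projective toric variety. The normalizations agree because $\dim\mathcal T_k\sim|L\Delta|k^d$ and $\operatorname{MA}(v)$ has mass $|L\Delta|$ per period.

**Theorem 3.3.** *If $\tau/R\to t>0$, then*

$$R^{-d}\sum_{s_j\ge e^{-\tau}}|e_j|^2\,dx|_\Omega\longrightarrow\nu_t\quad\text{weakly},\qquad R^{-d}N_R(\tau)\longrightarrow\nu_t(\Omega). \tag{3.5}$$

*In particular, under (2.2) and (2.4), $s_{n+1}=e^{-(t+o(1))R}$.*

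*Proof.* By Lemma 2.1(a), it suffices to prove (3.5) for $\tau=tR$. The last assertion then follows from the strict monotonicity in that lemma.

*Step 1: a periodic problem.* Fix $0<\varepsilon<1/3$ and a polytope $\Delta$ with rational vertices such that $(1-\varepsilon)B\subset\Delta\subset B$. Let $L$ be a large multiple of the common denominator of the vertices. It will not depend on $R$.

Let $C_0$ be the maximum of $h$ on $\{V_\Omega\le1\}$. Choose $\eta>0$ so that $V_\Omega\le t/(2C_0+2t)$ at all real points within $2\eta$ of $\Omega$. Let $E'\subset\mathbb T$ be the union of the closed balls of radius $\eta$ whose centers are at distance at least $2\eta$ from $\Omega$. Take $E=\Omega\cup E'$, with $\theta=0$ on $\Omega$ and $\theta=t$ on $E'$.

We claim that every competitor satisfies $u\le h_\Delta+t$. Let $M=\sup_{\mathbb R^d}u$. The Phragmén–Lindelöf principle, applied to $\zeta\mapsto u(x+\zeta y)$ in the upper half-plane, gives $u\le h_\Delta+M$. Suppose that $M>t$. By (P1), $u\le(C_0+M)V_\Omega\le M/2$ at real points within $2\eta$ of $\Omega$. At all other points of $\mathbb T$ we have $u\le t$. This contradicts the definition of $M$ and proves the claim. In particular, $v\le u_t$.

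For a lower bound on $v$, consider $u=(1-2\varepsilon)u_t+\varepsilon\psi_1$. By (3.3), $u\le h_\Delta+t$, $u\le0$ on $\Omega$, and $u\to-\infty$ as $|\operatorname{Re}z|\to\infty$, locally uniformly in $\operatorname{Im}z$. For large $L$, the locally finite maximum of $0$ and the translates $u(\cdot+2\pi Lj)$, $j\in\mathbb Z^d$, is therefore a competitor. Thus $v\ge(1-2\varepsilon)u_t$ near $\Omega$, and (P2) gives

$$(1-2\varepsilon)^d\nu_t\le\nu':=\operatorname{MA}(v)|_\Omega\le\nu_t. \tag{3.6}$$

For $g\in\mathcal T_k$, apply the claim to $k^{-1}\log|g|$ minus a suitable constant. This gives $\|g\|_\infty\le e^{tk}\max_E|g|e^{-k\theta}$. Now apply (3.1), with $k$ in place of $R$, to $\Omega$ and to the balls forming $E'$. The term containing $e^{-k^2}$ can be absorbed, and we obtain

$$\max_E|g|e^{-k\theta}\le k^C[g]_k,\qquad \|g\|_\infty\le k^Ce^{tk}[g]_k. \tag{3.7}$$

So (3.4) applies. Since $\Omega$ is open and closed in $E$, we have $k^{-d}\Gamma_k\,dx|_\Omega\to\nu'$.

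*Step 2: the upper bound.* Take the window $w$ of Lemma 3.2 for $\Omega$, with $l=\lceil R\rceil$ and with a fixed distance parameter so large that its spectrum lies in $\varepsilon RB$. If $L$ is large enough, then

$$\sum_{j\ne0}w(x+2\pi Lj)\le e^{-2tR}\qquad\text{on }[-\pi L,\pi L]^d.$$

Let $f\in U_R(tR)$ with $\|f\|_\Omega=1$. Then $\|f\|_\infty\le CR^{d/2}e^{tR}$. Put $k=\lceil(1+3\varepsilon)R\rceil$, so that $(1+\varepsilon)RB\subset k\Delta$. The periodization $g$ of $wf$ belongs to $\mathcal T_k$ by Poisson summation. Uniformly in $f$, we have $g=wf+o(1)$ on $\Omega$ and $e^{-kt}\|g\|_\infty=o(1)$. Hence $[g]_k\le1+o(1)$ and

$$|f(x)|\le(1+o(1))\,\Gamma_k(x)^{1/2}+o(1)\qquad\text{uniformly on }\Omega.$$

The maximum of $|f(x)|^2$ over these $f$ is the sum in (3.5). So the measures in (3.5) have bounded mass, and each of their weak limit points is at most $(1+3\varepsilon)^d\nu'$. By (3.6), and since $\varepsilon$ is arbitrary, each is at most $\nu_t$.

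*Step 3: the lower bound.* Now put $k=\lfloor(1-\varepsilon)R\rfloor$. The form $\|g\|_\Omega^2$ has $O(k^d)$ eigenvalues relative to $[g]_k^2$ on $\mathcal T_k$. They lie in $[0,1]$, and their sum is $\int_\Omega\Gamma_k\,dx$. Hence at least $(\nu'(\Omega)-o(1))k^d$ of them exceed $1/k$. On the corresponding subspace, (3.7) gives $\|g\|_\infty\le k^Ce^{tk}\|g\|_\Omega$.

Let $w$ be the fixed window for $\Omega$ with $l=d$ and $\eta=1$. It is square integrable and at least $1/2$ on $\Omega$. For $g$ in our subspace and large $R$, we have $wg\in\mathcal H_R$ and $\|wg\|\le e^{tR}\|wg\|_\Omega$. By (3.6),

$$\liminf R^{-d}N_R(tR)\ge(1-\varepsilon)^d(1-2\varepsilon)^d\nu_t(\Omega).$$

Let $\varepsilon\to0$. Every limit point in Step 2 is at most $\nu_t$ and has at least the same mass, so it equals $\nu_t$. ∎

We shall use the following Szegő-type consequence. Functions on $\Omega$ are identified with multiplication operators on $L^2(\Omega)$, and $\det(P\varphi P)$ is taken on the range of $P$.

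**Corollary 3.4.** *Let $\tau/R\to t>0$, and let $P$ be the orthogonal projection of $L^2(\Omega)$ onto $U_R(\tau)$. For every positive $\varphi\in C(\Omega)$,*

$$R^{-d}\log\det(P\varphi P)\longrightarrow\int\log\varphi\,d\nu_t.$$

*Proof.* Fix $a\in\mathbb R^d$ and $\varepsilon>0$. Choose $R'=R+O(1)$ so that $\mathcal H_{R'}$ contains both $\mathcal H_R$ and $e^{ia\cdot x}\mathcal H_R$. Let $P'$ be the projection onto $U_{R'}((t+\varepsilon)R)$. Every $f\in\mathcal H_{R'}$ satisfies $\|f-P'f\|_\Omega\le e^{-(t+\varepsilon)R}\|f\|$.

Let $P_1$ be either $P$ or $e^{ia\cdot x}Pe^{-ia\cdot x}$. Then $\|(I-P')P_1\|\le e^{-\varepsilon R/2}$. In the Hilbert–Schmidt norm, Theorem 3.3 gives

$$\|P'-P_1\|_{HS}^2=\operatorname{rank}P'-\operatorname{rank}P+2\|(I-P')P_1\|_{HS}^2=\big(\nu_{t+\varepsilon}(\Omega)-\nu_t(\Omega)+o(1)\big)R^d.$$

Since $\varepsilon$ is arbitrary, $\|[P,e^{ia\cdot x}]\|_{HS}=o(R^{d/2})$. The exponentials span a dense subspace of $C(\Omega)$, so the same holds for $[P,\varphi]$. Consequently, for each $j\ge1$,

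$$\operatorname{tr}(P\varphi P)^j=\operatorname{tr}(P\varphi^jP)+o(R^d)=R^d\int\varphi^jd\nu_t+o(R^d).$$

It remains to approximate the logarithm uniformly by polynomials on $[\min\varphi,\max\varphi]$. ∎

## 4. Subspace approximation

Throughout this section we assume (2.2) and (2.4), so that $s_{n+1}=e^{-(t+o(1))R}$. Put

$$r(\mathcal X):=\sup_{f\in Z_{\mathcal X}}\|f\|_\Omega.$$

Vanishing on $\mathcal X$ imposes $n$ linear conditions, so $r(\mathcal X)\ge s_{n+1}$. We first show that this bound is attained up to a power of $R$. The argument is the maximal-volume principle of [7]; see also [11].

**Lemma 4.1.** *For every $n$-point set, $R^{-C}r(\mathcal X)\le\mathcal E(\mathcal X)\le R^Cr(\mathcal X)$. Moreover,*

$$R^{-C}s_{n+1}\le\mathcal E_n^*\le R^Cs_{n+1}.$$

*Proof.* Up to constants, both $r(\mathcal X)$ and $\mathcal E(\mathcal X)$ lie between $\sup_{f\in Z_{\mathcal X}}\int_\Omega|f|\,dx$ and $\max_\Omega\phi_{\mathcal X}$. These two quantities differ by at most a factor $R^C$ by (3.1). The term containing $e^{-R^2}$ is absorbed because $\max_\Omega\phi_{\mathcal X}\ge cs_{n+1}$.

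It remains to bound $\mathcal E_n^*$ from above. Let $D_j$ be the maximum of the determinant of the kernel matrix over $j$ points of $\Omega$. Let $\mathcal X$ attain $D_n$ and let $\mathcal Y$ attain $D_{n+1}$. Cramer's rule gives $\operatorname{tr}K[\mathcal Y]^{-1}\le(n+1)D_n/D_{n+1}$. Therefore, for $x\in\Omega\setminus\mathcal X$,

$$\phi_{\mathcal X}(x)^2=\frac{\det K[\mathcal X\cup\{x\}]}{\det K[\mathcal X]}\le\frac{D_{n+1}}{D_n}\le(n+1)\lambda_{\min}(K[\mathcal Y]).$$

Let $\mathcal S=\operatorname{span}\{e_1,\dots,e_n\}$. The matrix $K[\mathcal Y]$ is the sum of a matrix of rank at most $n$ and the Gram matrix of the components of the $K(y,\cdot)$ orthogonal to $\mathcal S$. Hence

$$\lambda_{\min}(K[\mathcal Y])\le(n+1)\sup\{|f(y)|^2:\ y\in\Omega,\ f\in\mathcal H_R\ominus\mathcal S,\ \|f\|\le1\}.$$

These functions satisfy $\|f\|_\Omega\le s_{n+1}$, so the right side is at most $R^Cs_{n+1}^2$ by (3.1). ∎

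A nearly optimal kernel space captures the eigenfunctions whose singular values are well above $s_{n+1}$. The next lemma shows that few of the first $n$ eigenfunctions are left out. We need a rate here, which Theorem 3.3 does not provide.

**Lemma 4.2.** *If $\tau/R\to t$, and $l=o(R)$ is a positive integer, then*

$$N_R(\tau+l)\le N_R(\tau)+CR^d\sqrt{l/R}.$$

*Proof.* For compact sets $E_1,E_2$, let $N(E_1,E_2;\tau)$ be the largest dimension of a space of square integrable functions with spectrum in $RE_2$ on which $\|f\|\le e^\tau\|f\|_{E_1}$. It counts the singular values not less than $e^{-\tau}$ of the kernel $(R/2\pi)^{d/2}e^{iRx\cdot\xi}$ on $E_1\times E_2$. It is therefore symmetric in $E_1$ and $E_2$, and $N_R(\tau)=N(\Omega,B;\tau)$.

*Step 1: enlarging $\Omega$ improves the concentration.* Let $f$ have spectrum in $R\Omega$, with $\|f\|_B=1$ and $\|f\|\le e^{\tau+l}$. Then $|f|\le R^C$ on $B$ by (3.1), and $|f|\le e^{CR}$ on $\{V_B\le1\}$. By (P1), $|f|\le R^Ce^{CRV_B}$ on the latter set. So there is a fixed $\eta>0$ such that $|f|\le R^Ce^{\tau/2}$ at real points within $\eta$ of $B$.

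Let $w$ be the window for $B$ with this $\eta$ and with $l+3$ in place of $l$. Then $\|wf\|_B\ge1-e^{-4}$ and

$$\|wf\|\le R^Ce^{\tau/2}+e^{\tau-3}\le e^{\tau-2}\|wf\|_B.$$

The spectrum of $wf$ lies in $R\widetilde\Omega$ for any compact set $\widetilde\Omega$ containing the $\delta$-neighborhood of $\Omega$, where $\delta=Cl/R$. Using the symmetry twice, we obtain

$$N_R(\tau+l)\le N(\widetilde\Omega,B;\tau-2). \tag{4.1}$$

*Step 2: the choice of $\widetilde\Omega$.* We choose it so that $|\widetilde\Omega\setminus\Omega|\le C\delta$ and so that all polynomials $g$ of degree at most $k$, $k\ge1$, satisfy

$$|g(x)|^2\le k^dG(x)\|g\|_{\widetilde\Omega}^2\quad\text{on }\widetilde\Omega\setminus\Omega,\qquad\text{where }\int_{\widetilde\Omega\setminus\Omega}G\,dx\le C\sqrt\delta. \tag{4.2}$$

On the cube $[-1,1]^d$, Bernstein's bound for the Legendre polynomials gives

$$|g(x)|^2\le Ck^d\prod_j(1-x_j^2)^{-1/2}\,\|g\|^2_{[-1,1]^d}. \tag{4.3}$$

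Every point of a simplex has a relative neighborhood that is a parallelepiped. So a finite union of simplices is a finite union of parallelepipeds. In this case we form $\widetilde\Omega$ by dilating each parallelepiped about its center by the factor $1+C\delta$, and (4.3) gives (4.2).

In the $C^2$ case, let $\widetilde\Omega$ be the closed $\delta$-neighborhood of $\Omega$. The unit ball contains the image of $[-c,c]^{d-1}\times[0,1]$ under $(y,s)\mapsto(y,1-|y|^2-s)$. This map preserves volume and at most doubles degrees. By (4.3) and rotation, the analogous bound on the unit ball has the factor $Ck^ds^{-1/2}$ at distance $s\le1/2$ from the sphere. A point $x\in\widetilde\Omega\setminus\Omega$ lies at depth $\delta-\operatorname{dist}(x,\Omega)$ in a ball of radius $c+\delta$ contained in $\widetilde\Omega$. So (4.2) holds with $G(x)=C(\delta-\operatorname{dist}(x,\Omega))^{-1/2}$.

*Step 3: removing the boundary layer.* Let $W\subset\mathcal H_R$ be a space attaining the right side of (4.1). If $f\in W$ and $\|f\|_{\widetilde\Omega}=1$, then $\|f\|_\infty\le e^{CR}$. By Lemma 3.1, $f$ differs by at most $1$ on $\widetilde\Omega$ from a polynomial of degree $O(R)$. Thus $|f|^2\le2+CR^dG$ on $\widetilde\Omega\setminus\Omega$.

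It follows that the trace of the form $\|f\|^2_{\widetilde\Omega\setminus\Omega}$ on $W$, relative to $\|f\|^2_{\widetilde\Omega}$, is at most $CR^d\sqrt\delta$. Hence $\|f\|_\Omega^2\ge\frac12\|f\|_{\widetilde\Omega}^2$ on a subspace of $W$ of codimension at most $CR^d\sqrt\delta$. On this subspace $\|f\|\le e^\tau\|f\|_\Omega$, which proves the lemma. ∎

We now pass to the frequency side, where the sampling points appear as eigenvalues of differentiation. Define $F:L^2(\Omega)\to L^2(RB)$ and the $n$-dimensional space $\mathcal G\subset L^2(RB)$ by

$$Fu(\xi):=(2\pi)^{-d/2}\int_\Omega e^{-ix\cdot\xi}u(x)\,dx,\qquad \mathcal G:=\operatorname{span}\{e^{-ix\cdot\xi}:x\in\mathcal X\}.$$

Then $\|F\|\le1$ and $F^*Fe_j=s_j^2e_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$. A function in $\mathcal H_R$ vanishes on $\mathcal X$ exactly when its Fourier transform is orthogonal to $\mathcal G$. Hence

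$$r(\mathcal X)=\|(I-\Pi)F\|. \tag{4.4}$$

Fix a unit vector $a\in\mathbb R^d$ and a number $z\in\mathbb C\setminus\mathbb R$. Put

$$q(x):=z-a\cdot x,\qquad Q:=z-i\,a\cdot\nabla_\xi.$$

Then $QFu=F(qu)$. The operator $Q$ maps $\mathcal G$ to itself, with eigenvalues $q(x)$, $x\in\mathcal X$. Constants may now depend on $z$. The following estimate holds no matter how close the points are to each other.

**Lemma 4.3.** *There is a number $\Lambda=R^C\ge1+\max_\Omega|q|$ such that, for all $g\in\mathcal G$ and $u\in L^2(\Omega)$,*

$$\|Q(g-Fu)\|_{RB}\le\Lambda\|g-Fu\|_{RB}+e^{-R^2}\|u\|_\Omega.$$

*Proof.* We use the Turán–Nazarov inequality [18]. It states that a sum $G(s)=\sum_{j=1}^nc_je^{i\lambda_js}$ with real $\lambda_j$ satisfies

$$\sup_I|G|\le(C|I|/|E|)^{n-1}\sup_E|G|$$

for every subset $E$ of positive measure of an interval $I$, with an absolute constant $C$. The set of $s\in[-1,1]$ where $|G(s)|^2\le\int_{-1}^1|G|^2$ has measure at least $1$. Therefore

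$$|G(s)|^2\le\big(C(1+|s|)\big)^{2n}\int_{-1}^1|G|^2,\qquad s\in\mathbb R.$$

Apply this in each coordinate. Since $[-1,1]^d\subset RB$, we get $|g(\xi)|\le(C(1+|\xi|))^{dn}\|g\|_{RB}$ on $\mathbb R^d$.

For a real unit vector $\omega$, the function $e^{iA\zeta}(\zeta+i)^{-dn}g(\zeta\omega)$ is bounded and holomorphic in the upper half-plane. It is thus bounded by its supremum on $\mathbb R$. The lower half-plane is treated in the same way. Also $|Fu(\zeta\omega)|\le Ce^{A|\zeta|}\|u\|_\Omega$. With $\varphi:=g-Fu$ and $M:=\|g\|_{RB}+\|u\|_\Omega$, we conclude that

$$|\varphi(\zeta\omega)|\le n^{Cn}e^{(A+1)|\zeta|}M,\qquad\zeta\in\mathbb C.$$

By Cauchy's estimate on $|\zeta|=j$, the homogeneous Taylor term of $\varphi$ of degree $j$ is at most $n^{Cn}(CR/j)^jM$ on $RB$. For $j>k:=\lceil R^{d+2}\rceil$, this is at most $e^{-2j}M$. Let $\varphi_k$ be the Taylor polynomial of degree $k$. Applying Markov's inequality to each later term gives

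$$\|\varphi-\varphi_k\|_{RB}+\|Q(\varphi-\varphi_k)\|_{RB}\le e^{-k}M\le e^{-k}\big(\|\varphi\|_{RB}+2\|u\|_\Omega\big).$$

Finally, (3.2) on $B$ and a dilation give $\|Q\varphi_k\|_{RB}\le R^C\|\varphi_k\|_{RB}$. Since $k\ge R^3$, the lemma follows. ∎

The next lemma compares the logarithmic potential of the sampling points with a determinant on the Karhunen–Loève subspace. Comparing nodes with a compressed multiplication operator is familiar from orthogonal polynomials [20]. Here the operator is far from normal, and we bound its determinant in an auxiliary norm.

**Lemma 4.4.** *Suppose that $s_m\ge n^2\Lambda\,r(\mathcal X)$. Let $P$ be the orthogonal projection of $L^2(\Omega)$ onto $U=\operatorname{span}\{e_1,\dots,e_m\}$. Then $m\le n$ and*

$$\sum_{x\in\mathcal X}\log|q(x)|\le\frac12\log\det(P|q|^2P)+(n-m)\log(2\Lambda)+C. \tag{4.5}$$

*Proof.* Write $r=r(\mathcal X)$. We have $s_m>r\ge s_{n+1}$, so $m\le n$. Put $\sigma=n\Lambda r$, and note that $\sigma\ge ne^{-R^2}$. Equip $L^2(RB)$ with the Hilbert norm

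$$\|g\|_*^2:=\min_{u\in L^2(\Omega)}\big\{\|u\|_\Omega^2+\sigma^{-2}\|g-Fu\|_{RB}^2\big\}=\big((FF^*+\sigma^2)^{-1}g,g\big).$$

For $g\in\mathcal G$ and any $u$, we have $Qg=F(qu)+Q(g-Fu)$. By Lemma 4.3,

$$\|Qg\|_*\le\|qu\|_\Omega+\Lambda\sigma^{-1}\|g-Fu\|_{RB}+n^{-1}\|u\|_\Omega. \tag{4.6}$$

Choosing the $u$ that attains $\|g\|_*$ shows that $Q$ has norm at most $2\Lambda$ on $(\mathcal G,\|\cdot\|_*)$.

For $u\in U$, put $Ju:=\Pi Fu\in\mathcal G$. By (4.4), $\|Ju-Fu\|_{RB}\le r\|u\|_\Omega$. Since $|q|\ge|\operatorname{Im}z|$, inequality (4.6) gives

$$\|QJu\|_*\le\|qu\|_\Omega+2n^{-1}\|u\|_\Omega\le(1+C/n)\|qu\|_\Omega. \tag{4.7}$$

In the other direction, write $u=\sum_{j\le m}c_je_j$. Since $s_m\ge n\sigma$,

$$\|Fu\|_*^2=\sum_{j\le m}\frac{s_j^2}{s_j^2+\sigma^2}|c_j|^2\ge(1-n^{-2})\|u\|_\Omega^2.$$

Also $\|Ju-Fu\|_*\le\sigma^{-1}r\|u\|_\Omega\le n^{-1}\|u\|_\Omega$. Hence

$$\|Ju\|_*\ge(1-2/n)\|u\|_\Omega. \tag{4.8}$$

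Choose a $*$-orthonormal basis $g_1,\dots,g_n$ of $\mathcal G$ whose first $m$ elements span $JU$. By (4.7) and (4.8), the Gram determinant of $Qg_1,\dots,Qg_m$ is at most

$$\Big(\frac{1+C/n}{1-2/n}\Big)^{2m}\det(P|q|^2P)\le C\det(P|q|^2P).$$

Each further vector $Qg_j$ multiplies the Gram determinant by at most $(2\Lambda)^2$. The Gram determinant of all $n$ vectors is $|\det Q|_{\mathcal G}|^2=\prod_{x\in\mathcal X}|q(x)|^2$. This proves (4.5). ∎

These lemmas yield the main theorem. The last step is a maximum principle argument of the kind used for polynomial zeros in [3].

*Proof of Theorem 2.2.* Part (i) follows from Theorem 3.3 and Lemma 4.1.

For (ii), fix $a$ and $z$ as above. Define $\tau$, $l$ and $m$ by

$$e^{-\tau}=n^2\Lambda\,r(\mathcal X_R),\qquad l=\big\lceil\log(e^{-\tau}/s_{n+1})\big\rceil,\qquad m=N_R(\tau).$$

The hypothesis and Lemma 4.1 give $1\le l=o(R/\log^2R)$ and $\tau/R\to t$. Since $N_R(\tau+l)>n$, Lemma 4.2 gives $n-m=o(R^d/\log R)$. The last two terms of (4.5) are therefore $o(n)$.

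Let $\nu=\nu_t/\nu_t(\Omega)$, and let $\widetilde\nu$ be a weak limit point of the empirical measures of $\mathcal X_R$. Both are probability measures on $\{|x|\le A\}$. Divide (4.5) by $n\sim\nu_t(\Omega)R^d$ and use Corollary 3.4. We obtain

$$H(z):=\int\log|z-a\cdot x|\,d(\widetilde\nu-\nu)(x)\le0\qquad\text{for all }z\notin\mathbb R.$$

The function $H$ is harmonic on $\{|z|>A\}\cup\{\infty\}$ and vanishes at infinity. It is nonpositive there by continuity, so it vanishes identically by the maximum principle. Expanding at infinity gives

$$\int(a\cdot x)^j\,d\widetilde\nu=\int(a\cdot x)^j\,d\nu$$

for all $j\ge0$ and all unit vectors $a$. These powers span the polynomials, so $\widetilde\nu=\nu$. ∎

## 5. Comparison with equally spaced points

The experiments in [22] use equally spaced points as their benchmark. Theorem 2.2 settles this comparison for large domains.

**Corollary 5.1.** *The limit distribution in Theorem 2.2 is at least $1/\rho$ times the uniform distribution on $\Omega$. In total variation, it tends to the uniform distribution as $\rho\to1$ and to $\nu_\Omega$ as $\rho\to\infty$. It is not uniform for any $\rho>1$. If (2.2) holds and the sets $\mathcal X_R$ are asymptotically uniformly distributed on $\Omega$, then for some $c>0$ and all large $R$,*

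$$\mathcal E(\mathcal X_R)\ge e^{cR/\log^2R}\,\mathcal E_n^*.$$

*Proof.* The first two assertions follow from Lemma 2.1 and (2.4).

Let $E$ be the smallest coordinate box containing $\Omega$. Its equilibrium measure $\nu_E$ is the product of the arcsine measures on its sides [12]. Since $V_\Omega\ge V_E$, property (P2) and Lemma 2.1(b) give $\nu_t\ge c_t\nu_E|_\Omega$. The set $\Omega$ is the closure of its interior and touches $\partial E$. So the density of $\nu_E$ is not essentially bounded on $\Omega$, and $\nu_t$ is not uniform.

If the last assertion failed, Theorem 2.2(ii) would apply along a subsequence and give a nonuniform limit. ∎

We next derive (2.5). In one variable, Theorem 3.3 says that the measures

$$R^{-1}\sum_j\delta_{R^{-1}\log(1/s_j)}\otimes|e_j|^2dx$$

converge vaguely on $[0,\infty)\times[-1,1]$ to $d\nu_t^{(1)}$. On the cube, the singular values and eigenfunctions are products of the univariate ones. The limiting product measure gives no mass to $\{t_1+\dots+t_d=t\}$ when $t>0$. Formula (2.5) follows by applying Theorem 3.3 in $d$ variables.

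On the cube one might expect products of optimal univariate sets to be optimal. They fail already at the level of the exponent.

**Corollary 5.2.** *Let $B=\Omega=[-1,1]^d$ with $d\ge2$, and assume (2.2). There is $c>0$ such that, for large $R$, every $n$-point product set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ satisfies $\mathcal E(\mathcal X)\ge e^{cR}\mathcal E_n^*$.*

*Proof.* Let $M(s)$ be the mass of $\nu_s^{(1)}$. It is strictly increasing, so (2.5) gives $M(0)^d<\nu_t(\Omega)<M(t)^d$. Choose $t'\in(0,t)$ with $M(t')^d=\nu_t(\Omega)$.

Some factor $\mathcal X_j$ has at most $n^{1/d}\sim M(t')R$ points. By Theorem 3.3 in one variable, there is a function of unit norm with spectrum in $[-R,R]$ that vanishes on $\mathcal X_j$ and has norm at least $e^{-(t'+o(1))R}$ on $[-1,1]$. Multiply it by the first eigenfunction, normalized in $L^2(\mathbb R)$, in each of the other variables. This gives $r(\mathcal X)\ge e^{-(t'+o(1))R}$. Lemma 4.1 and Theorem 2.2(i) complete the proof. ∎

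The tolerance in Theorem 2.2(ii) is sharp up to the logarithmic factor. For any $\varepsilon>0$, part (i) and the continuity of $t(\rho)$ allow a small fixed fraction of the points to be placed arbitrarily at a cost below $e^{\varepsilon R}$. We do not know whether a factor $e^{o(R)}$ always forces the limit distribution. The theorem concerns the error criteria (2.1), and makes no assertion about minimizers of the subspace distance proposed in [22, Section 4] as a computational substitute.

## 6. Appendix: proofs of Lemma 2.1 and Example 2.3

*Proof of Lemma 2.1.* Call a function *admissible for $t$* if it occurs in the supremum (2.3). The function $h$ is admissible, so $0\le h\le u_t\le h+t$. Since $h\le Cr$ on $\{V_\Omega\le\log r\}$ for $r>1$, property (P1) gives

$$u_t\le\frac{Cr+t}{\log r}\,V_\Omega\qquad\text{on }\{V_\Omega\le\log r\}. \tag{6.1}$$

The upper semicontinuous regularization of $u_t$ therefore vanishes on $\Omega$ and is admissible. So it equals $u_t$, and $u_t$ is psh.

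By (3.3), the function $MV_\Omega+\psi_M$ is admissible for $t$ when $M\ge1$ and $t\ge M\log M+CM$. For such $M$ and $t$,

$$u_t\ge MV_\Omega\qquad\text{near }\Omega. \tag{6.2}$$

For $0<t<t'$, the function $(t/t')u_{t'}$ is admissible for $t$. Thus $u_t\le u_{t'}\le(t'/t)u_t$, and (P2) gives

$$\nu_0\le\nu_t\le\nu_{t'}\le(t'/t)^d\nu_t. \tag{6.3}$$

For large $t$, take $r=t/\log t$ in (6.1) and $M\sim t/\log t$ in (6.2). Then (P2) proves (b) for large $t$, and (6.3) extends the two-sided bound to all $t>0$.

We turn to (a). For a smooth convex function $g$ on $\mathbb R^d$,

$$\operatorname{MA}\big(g(\operatorname{Im}z)\big)=(2\pi)^{-d}\det\nabla^2g(y)\,dx\,dy.$$

The real Monge–Ampère measure of the support function of $-B$ is $|B|\delta_0$. Smoothing and (P3) show that $\operatorname{MA}(h)$ is $(2\pi)^{-d}|B|$ times Lebesgue measure on $\mathbb R^d$. Since $u_0=h$, this identifies $\nu_0$.

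Continuity of the mass at $t>0$ follows from (6.3). As $t\to0$, we have $u_t\to h$ uniformly. Since $\Omega$ is compact, (P3) gives $\limsup\nu_t(\Omega)\le\nu_0(\Omega)$. Together with (6.3), this proves continuity at $0$.

Finally, let $0\le t<t'$. By (6.1) and (6.2), there is $T>t'$ with $u_T\ge2u_t$ near $\Omega$. Write $t'=(1-\alpha)t+\alpha T$ with $0<\alpha<1$. The function $(1-\alpha)u_t+\alpha u_T$ is admissible for $t'$, so $u_{t'}\ge(1+\alpha)u_t$ near $\Omega$. By (P2), $\nu_{t'}\ge(1+\alpha)^d\nu_t$. The mass is therefore strictly increasing. ∎

*Verification of Example 2.3.* In the upper half-plane let

$$u(z):=\operatorname{Re}\int_1^z\sqrt{\frac{b^2-\zeta^2}{\zeta^2-1}}\,d\zeta,$$

with the root positive on $(1,b)$, and extend $u$ by $u(\bar z)=u(z)$. On the real axis, $u=0$ for $|x|\le1$, $u=t$ for $|x|\ge b$, and $0<u<t$ in between. The derivative $\partial_yu(x+i0)$ equals $|(b^2-x^2)/(1-x^2)|^{1/2}$ for $|x|<1$ and for $|x|>b$. It vanishes for $1<|x|<b$. Thus $u$ is subharmonic, and it is harmonic off the set $S=[-1,1]\cup\{x\in\mathbb R:|x|\ge b\}$.

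The integrand is $-i+O(|\zeta|^{-2})$ at infinity, so $u-|\operatorname{Im}z|$ is bounded. By the Phragmén–Lindelöf principle, $u\le|\operatorname{Im}z|+t$, and $u$ is admissible. If $v$ is admissible, then $v-u$ is bounded above, subharmonic off $S$, and nonpositive on $S$. The same principle gives $v\le u$. Hence $u=u_t$, and on $[-1,1]$ we have $\nu_t=(2\pi)^{-1}\Delta u=\pi^{-1}\partial_yu(x+i0)\,dx$. The formula for $\rho$ follows from (2.4). ∎
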